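\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Mem}{\operatorname{Mem}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{How Much Must Be Stored to Debias Later?\\ A Threshold for Feature Unlearning over Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trained graph model can be debiased by unlearning the $k$ nodal features that correlate most with a sensitive attribute. If the attribute is named only after training, how much of the training data must be kept? We answer this question for $L_2$-regularized logistic regression on simple graph convolutions, with $m$ training nodes and $F$ features. Suppose that the unlearned model must have a gradient residual bounded independently of $m$. On every bounded-degree graph, the optimal memory then has a threshold at $k\asymp\log m$. For fixed $k$ and $F\ge m^{2/(3k)}$, it is $\Theta(Fm^{2/3})$ bits. The exponent $2/3$ persists while $k=o(\log m)$. Once $k=\omega(\log m)$, the memory is $Fm^{1+o(1)}$ bits, essentially the whole dataset. For a general weight accuracy $\alpha$, we show that $O(F/\alpha)$ bits answer all $2^F$ requests when the regularization parameter exceeds $1/(2\pi)$. This rate is optimal, and it fails under weak regularization, where the exponent of $1/\alpha$ approaches $2$. The lower bounds hold for the requests that correlation ranking produces, even if the labels and the deleted columns come with each request.
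\end{abstract}

\section{Introduction}
Machine unlearning modifies a trained model so that it resembles one trained without part of the data \cite{guo}. For simple graph convolutions (SGCs) \cite{wu}, this can be done with a certificate \cite{chien}. Kose, Mateos and Shen \cite{kms} proposed using such updates for fairness. They rank the nodal features by correlation with a sensitive attribute and unlearn the top $k$ from every node by a Newton step.

This use of unlearning has a storage cost. A request to delete a few samples can bring those samples along, and a stored Hessian supplies the rest of the Newton step \cite{sekhari}. Deleting a feature changes every sample, and the update of \cite{kms} reads the entire training set. If the attribute were known at training time, one could compute the debiased model at once and discard the data. But post-processing is most useful when the attribute is named later, for example by an auditor who returns a list of features to remove. The model owner must then have kept enough information for every possible list.

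We determine how much information that is. Let $\alpha$ be the permitted distance to the retrained weights. A gradient residual bounded independently of the training set size $m$, which is the scale targeted in \cite{kms}, corresponds to $\alpha\asymp1/m$. We make four contributions.\vspace{2pt}\\
\textbf{C1)} For a fixed budget $k$ and sufficiently many features, $\Theta(F\alpha^{-2/3})$ bits are necessary and sufficient. An explicit scheme that stores $O(F\alpha^{-2/3})$ real numbers answers a request in time nearly linear in that size.\\
\textbf{C2)} The memory grows as $e^{\Theta(k)}$ until $k$ reaches the order of $\log(1/\alpha)$. Beyond that order it is at least $F\alpha^{-1+o(1)}$, however few features there are. At $\alpha=1/m$, no summary is then polynomially smaller than the data.\\
\textbf{C3)} For regularization $\lambda>1/(2\pi)$, which includes the value $\lambda=10$ used in \cite{kms}, $O(F/\alpha)$ bits suffice for every budget. As $\lambda\to0$ the exponent tends to $2$, the rate of uniform sampling.\\
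\textbf{C4)} The upper bounds hold on every graph. The lower bounds hold on every bounded-degree graph, for every training set, and use only requests selected by correlation ranking.

\section{Preliminaries and Problem Statement}
Fix an undirected graph with $N$ nodes and a set $\mathcal V_{tr}$ of $m$ training nodes. A dataset $D$ consists of features $X\in\R^{N\times F}$, with rows $\|x_i\|\le1$, and labels $y_i\in\{0,1\}$. A \emph{request} is a set $S\subseteq[F]$ with $|S|\le k$, where $1\le k\le F$. The dataset $D_S$ is obtained by zeroing the columns in $S$. Given an attribute $s\in\{0,1\}^N$ and a budget $k'\le k$, the \emph{correlation rule} of \cite{kms} requests the $k'$ columns of $X$ with the largest Pearson correlation with $s$. Our results hold for both signed and absolute correlations.

\textbf{Certified Unlearning.} Let $\mathcal A$ be a randomized learner. A random model $\tilde w$ is an $(\epsilon,\delta)$-certified removal of $S$ \cite{guo} if, for all measurable $\mathcal T$,
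\begin{equation}\label{eq:cert}
\mathbb P(\tilde w\in\mathcal T)\le e^\epsilon\,\mathbb P(\mathcal A(D_S)\in\mathcal T)+\delta,
\qquad
\mathbb P(\mathcal A(D_S)\in\mathcal T)\le e^\epsilon\,\mathbb P(\tilde w\in\mathcal T)+\delta .
\end{equation}
Such certificates are usually obtained by approximating the retrained weights and masking the error with noise. We study the approximation problem, and relate it to \eqref{eq:cert} in Remark~\ref{rem:cert}.

\textbf{Problem Statement.} We ask the following question.

\smallskip\noindent
\fbox{\parbox{0.97\textwidth}{\textit{How many bits must be kept after training so that any $k$ features, chosen later by their correlation with a new sensitive attribute, can be unlearned without the training data?}}}

\section{Related Work}
\textbf{Feature and Graph Unlearning.} Newton-based certified removal \cite{guo} has been extended to graphs \cite{chien}, to features and labels \cite{warnecke}, and to bias mitigation over graphs \cite{kms}. These updates read the affected training rows. We take the model and the selection rule from \cite{kms}, but rely on none of its theorems and make no Gaussian assumption on the features.

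\textbf{Memory of Unlearning.} Storage has been studied for the deletion of \emph{samples}. Sekhari et al.\ \cite{sekhari} keep a Hessian, and Ghazi et al.\ \cite{ghazi} distribute the state among users. Cherapanamjeri et al.\ \cite{chera} bound the space needed for realizability testing. Radi\'c et al.\ \cite{radic} bound memorization by adding up the information in different retraining targets. Lower bounds are also known for exact deletion in ridge regression \cite{rewriting} and after data curation \cite{curation}. Like \cite{chera,radic,curation}, we hide a random string in the data and recover it through requests. In our setting each request changes all informative rows, so the main task is to make a nonlinear refit reveal one prescribed piece of the string.

\textbf{Sketches and Coresets.} Cormode et al.\ \cite{cormode} study column subsets chosen after the data are summarized, for frequency statistics. For logistic regression, sampling gives dimension-free summaries with an inverse-square dependence on the error \cite{alishahi}. Karnin and Liberty \cite{kl} obtain $O(\sqrt F/\gamma)$ rows for additive error $\gamma$ in the loss, and we borrow their tensor expansion. Our summaries occupy the space of $O(\alpha^{-2/3})$ or $O(\alpha^{-1})$ rows, with no dimension factor. Dexter et al.\ \cite{dexter} prove lower bounds for evaluating the logistic loss to relative error at arbitrary weights. They build on the Fourier-analytic bounds of Li et al.\ \cite{lww}. Our lower bounds also use Fourier coefficients of high degree, but only regularized minimizers can be queried. Finally, we use the method of deriving sparse expansions from holomorphic dependence on parameters, which was developed for parametric PDEs \cite{cd}.

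\section{The Memory Cost of Debiasing Later}
\textbf{Learning Environment.} Let $P$ be the row-normalized adjacency matrix with self-loops. The SGC representations are the rows $z_i$ of $Z=P^LX$. They satisfy $\|z_i\|\le1$, and zeroing columns of $X$ zeroes the same columns of $Z$. For $\lambda>0$, put
\[
\mathcal L(w;D)=\sum_{i\in\mathcal V_{tr}}\Big(\log\big(1+e^{-(2y_i-1)z_i^\top w}\big)+\tfrac\lambda2\|w\|^2\Big),
\qquad w_S=w_S(D)=\arg\min_w\mathcal L(w;D_S).
\]
By strong convexity and smoothness,
\begin{equation}\label{eq:resid}
\lambda m\|w-w_S\|\le\|\nabla\mathcal L(w;D_S)\|\le(\lambda+\tfrac14)m\|w-w_S\|.
\end{equation}

A \emph{scheme} encodes $D$ as a bit string of fixed length. From this string and a request $S$, it outputs $\hat w$. It has \emph{accuracy} $\alpha$ if $\|\hat w-w_S\|\le\alpha$ with probability at least $2/3$, for each $D$ and $S$. The graph, $\mathcal V_{tr}$ and any random bits are public. Let $\Mem(k,\alpha)$ be the least length at which accuracy $\alpha\le1/2$ is possible, and write $\ell=\log(1/\alpha)$.

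The positive constants $c,C$ may change from line to line. In upper bounds they depend only on $\lambda$. In lower bounds they may also depend on $L$ and on the maximum degree $\Delta$.

There are three obvious schemes: store every answer, store a uniform sample of rows, or store all rows. A vector in the unit ball takes $CF\ell$ bits at precision $c\alpha$, and $n$ sampled rows estimate the average gradient at $w_S$ with mean squared error at most $1/n$. So \eqref{eq:resid} gives
\begin{equation}\label{eq:base}
\Mem(k,\alpha)\le CF\ell\,\min\{(eF/k)^k,\ \alpha^{-2},\ m\}.
\end{equation}

\subsection{Upper Bounds}
Our first result improves polynomially on sampling. It is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
On every graph, the following bounds are attained by deterministic schemes.
\begin{enumerate}
\item[(a)] For every $\lambda>0$, $\ \Mem(k,\alpha)\le C^kF\alpha^{-2/3}$.
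\item[(b)] If $\lambda>1/(2\pi)$, then $\Mem(k,\alpha)\le CF/\alpha$ for every $k\le F$.
\end{enumerate}
\end{theorem}

The gradient at $w$ can be written using a data-dependent operator applied to a lifted vector $\phi(w)$. With $O(Fn)$ bits we gain a factor $n^{-1/2}$ three times. First, we approximate the operator in Hilbert--Schmidt norm. Second, we correct the remaining error on the vectors that requests can produce. Third, for small $k$, these vectors lie within $C^kn^{-1/2}$ of an $n$-dimensional subspace, which we treat separately. The first two gains give (b), and all three give (a).

The codes in Theorem~\ref{thm:upper} come from covering arguments. Appendix~\ref{app:alg} gives an explicit version of (a), which combines a subsample with a kernel interpolant of its gradient error.

\begin{theorem}\label{thm:alg}
In exact real arithmetic, there is a scheme of accuracy $\alpha$ that stores $C^kF\alpha^{-2/3}$ numbers and answers a request in $C^kF\alpha^{-2/3}\ell$ operations. For fixed $k$, its encoder computes the models $w_S$ and performs polynomially many further operations in $m$, $F$ and $1/\alpha$.
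\end{theorem}

\subsection{Lower Bounds}
In this subsection the graph is any unweighted graph of maximum degree at most $\Delta$, and $\mathcal V_{tr}$ is any set of $m$ nodes. Both theorems are proved in Appendix~\ref{app:lower}. They remain true if only requests produced by the correlation rule must be answered, and each request comes with the attribute, the labels and the deleted columns.

\begin{theorem}\label{thm:lower}
Let $\lambda>0$, $\alpha\le c$ and $m\ge1/\alpha$.
\begin{enumerate}
\item[(a)] If $k\le c\ell$ and $F\ge40k$, then $\Mem(k,\alpha)\ge c^kF\min\{(F/k)^k,\alpha^{-2/3}\}$.
\item[(b)] If $k\le c\ell$ and $F\ge C\alpha^{-2/3}$, then $\Mem(k,\alpha)\ge c\,e^{ck}F\alpha^{-2/3}$.
\item[(c)] If $C\ell\le k\le F$, then $\Mem(k,\alpha)\ge cF\alpha^{-1+C/\log(k/\ell)}$.
\end{enumerate}
\end{theorem}

For the squared loss, $O(F^2)$ moments determine every answer. The logistic loss behaves differently because a refit after several deletions depends on high-order interactions among the deleted columns. The size of these interactions is governed by the poles of the sigmoid. They become stronger as regularization weakens, and Theorem~\ref{thm:upper}(b) eventually fails.

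\begin{theorem}\label{thm:weak}
For each $\vartheta\in(0,1)$ there is $\lambda_0=\lambda_0(\vartheta,\Delta,L)>0$ with the following property. If $\lambda\le\lambda_0$, $\alpha$ is small enough in terms of $\lambda,\vartheta,\Delta,L$, and $m\ge\alpha^{-3}$, $k\ge2\ell$, $F\ge160\ell$, then
\[
\Mem(k,\alpha)\ge F\alpha^{-2+\vartheta}/30.
\]
\end{theorem}

\subsection{The Threshold}
Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} with \eqref{eq:base} gives the following answer.

\begin{corollary}\label{cor}
Fix $\lambda,\Delta,L$, and let $\alpha\to0$ along any graphs as above with $m\ge1/\alpha$.
\begin{enumerate}
\item[(i)] If $k$ is fixed and $F^k\ge\alpha^{-2/3}$, then $\Mem(k,\alpha)=\Theta(F\alpha^{-2/3})$.
\item[(ii)] If $k=o(\ell)$ and $F\ge40k$, then $\Mem(k,\alpha)=F\min\{(F/k)^k,\alpha^{-2/3}\}\,\alpha^{o(1)}$.
\item[(iii)] If $k=\omega(\ell)$, and either $\lambda>1/(2\pi)$ or $\alpha=1/m$, then $\Mem(k,\alpha)=F\alpha^{-1+o(1)}$.
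\item[(iv)] If $k\ge\alpha^{-a}$ for a fixed $a>0$ and $\lambda>1/(2\pi)$, then $\Mem(k,\alpha)=\Theta(F/\alpha)$.
\end{enumerate}
\end{corollary}

By \eqref{eq:resid}, the choice $\alpha=1/m$ gives the transition from $Fm^{2/3}$ to $Fm$ stated in the abstract.

\begin{remark}[Certificates]\label{rem:cert}
Let $\epsilon,\delta\in(0,1)$. Add Gaussian noise of standard deviation $2\alpha\sqrt{\log(1.25/\delta)}/\epsilon$ per coordinate to the trained weights and to the output of Theorem~\ref{thm:upper}. The Gaussian mechanism \cite[Theorem A.1]{dr} then gives \eqref{eq:cert}. Conversely, suppose that $\mathcal A$ is within $\alpha$ of the exact minimizer except with probability $\beta$, where $e^\epsilon\beta+\delta\le1/3$. By \eqref{eq:cert}, every certified removal mechanism for $\mathcal A$ has accuracy $\alpha$, so our lower bounds apply to its stored state. This covers the perturbed objective $\mathcal L+b^\top w$ of \cite{guo,kms}, whose minimizer is within $\|b\|/(\lambda m)$ of the unperturbed one.
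\end{remark}

\begin{remark}[Other Models]
The upper bounds use only $\|z_i\|\le1$. They therefore cover generalized PageRank representations $[X,PX,\dots,P^LX]/(L+1)$, with $F$ and $k$ multiplied by $L+1$. The edgeless graph gives all our results for tabular data.
\end{remark}

\section{Conclusions and Limitations}
The storage needed to debias a model later depends sharply on how many features may be removed. For a bounded gradient residual, a budget well below $\log m$ can be served from the space of about $m^{2/3}$ rows. A budget well above $\log m$ requires the space of $m^{1-o(1)}$ rows.

\textbf{Limitations.} Our results are theoretical and concern worst-case features. We do not determine the exact exponent inside the window $k\asymp\ell$, or for large $k$ when $\lambda\le1/(2\pi)$ is fixed and $m$ is much larger than $1/\alpha$. The two directions of Remark~\ref{rem:cert} differ by a factor of order $\sqrt F$ in accuracy, so the tight statements concern weight error and gradient residual. As in \cite{sekhari}, the certificate covers the released model and not the stored state.

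\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
In Appendices~\ref{app:upper} and~\ref{app:alg}, replace $z_i$ by $(2y_i-1)z_i$, and let $\E_z$ be the average over training rows. Put
\[
\sigma(t)=(1+e^{-t})^{-1},\qquad f(t)=\sigma(-t),\qquad g_D(w)=\E_z[f(z^\top w)z].
\]
The map $g_D$ is $\frac14$-Lipschitz. If $Q_S$ zeroes the coordinates in $S$, then $w_S$ is the unique solution of $\lambda w=Q_Sg_D(w)$. Taking $w=0$ in \eqref{eq:resid} gives $\|w_S\|\le1/(2\lambda)$. Define the pseudometric
\[
\operatorname{dist}(D,D')=\max_{|S|\le k}\|g_D(w_S(D))-g_{D'}(w_S(D'))\|.
\]
Then $\|w_S(D)-w_S(D')\|\le\operatorname{dist}(D,D')/\lambda$. By \eqref{eq:resid}, this difference is also at most $\|(g_D-g_{D'})(w_S(D))\|/\lambda$. The triangle inequality now gives, with $C_*=1+1/(4\lambda)$,
\begin{equation}\label{eq:equiv}
C_*^{-1}\operatorname{dist}(D,D')\le\max_{|S|\le k}\|(g_D-g_{D'})(w_S(D))\|\le C_*\operatorname{dist}(D,D').
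\end{equation}

\textbf{Goal.} We partition all datasets into few classes of diameter at most $\lambda\alpha$. The encoder stores the index of the class, and the decoder retrains on a fixed member of it. We need three lemmas. Operators on $\mathcal H$ below carry the Hilbert--Schmidt norm.

\begin{lemma}\label{lem:lift}
Let $0<R<\pi$ and $\|w^\circ\|\le1/(2\lambda)$. There are a Hilbert space $\mathcal H$, vectors $\phi(d)\in\mathcal H$ for $\|d\|\le R$, and operators $\Psi(z):\mathcal H\to\R^F$ for $\|z\|\le1$, such that
\[
g_D(w^\circ+d)=K_D\phi(d),\qquad K_D=\E_z\Psi(z).
\]
Both $\phi$ and $\Psi$ are bounded by $C$ and are $C$-Lipschitz. For every $n\ge1$, the set of all $K_D$ is covered by $e^{CFn}$ balls of radius $n^{-1/2}$. Here $C$ may depend on $R$. If $f$ is replaced by a polynomial, the same holds for every $R$, with $C$ also depending on the polynomial.
\end{lemma}

\begin{proof}
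Choose $R<R_1<R_2<\pi$ and let $a_l=f^{(l)}/l!$. The function $f$ is holomorphic and bounded on $|\operatorname{Im}t|\le R_2$. Hence $|a_l|\le CR_2^{-l}$ and $|a_l'|\le C(l+1)R_2^{-l}$ on $\R$. Set
\[
\mathcal H=\bigoplus_{l\ge0}(\R^F)^{\otimes l},\qquad
\phi(d)=\big(R_1^{-l}d^{\otimes l}\big)_l,\qquad
\Psi(z)=z\otimes\big(R_1^{l}a_l(z^\top w^\circ)z^{\otimes l}\big)_l .
\]
Taylor's formula gives the identity. The norms and Lipschitz constants of the $l$th components are at most $C(l+1)(R/R_1)^l$ for $\phi$ and $C(l+1)(R_1/R_2)^l$ for $\Psi$. Both sequences are summable. For a polynomial, take any $R_1>R$; only finitely many $a_l$ are nonzero.

Suppose that $K_{D_1},\dots,K_{D_M}$ are $n^{-1/2}$-separated. Let $\Gamma$ be a standard Gaussian vector in the span of the finitely many $\Psi(z)$ that occur in them, and let $\Gamma'$ be standard Gaussian in $\R^F$. Then
\[
c\sqrt{(\log M)/n}\le\E\max_i\langle\Gamma,K_{D_i}\rangle\le\E\max_z\langle\Gamma,\Psi(z)\rangle\le C\,\E\max_z\langle\Gamma',z\rangle\le C\sqrt F .
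\]
The first inequality is Sudakov's minoration, and the second is convexity. The third is the Sudakov--Fernique inequality, which says that a centered Gaussian process with larger increments has a larger expected maximum \cite[Chapter 7]{vershynin}. So $\log M\le CFn$, and a maximal separated set gives the cover.
\end{proof}

The next lemma is the perceptron covering argument; compare \cite{zhang}.

\begin{lemma}\label{lem:perc}
Let $V=-V$ be a finite set of vectors of norm at most $a$ in a Hilbert space, and let $n\ge1$ be an integer. The ball of radius $b$ can be split into $(|V|+1)^n$ classes so that $|\langle x-x',v\rangle|\le2ab/\sqrt n$ for all $v\in V$ whenever $x,x'$ share a class.
\end{lemma}

\begin{proof}
While some $v\in V$ has $\langle x,v\rangle>ab/\sqrt n$, replace $x$ by $x-bv/(a\sqrt n)$. Each step lowers $\|x\|^2$ by more than $b^2/n$, so there are at most $n$ steps. Classify $x$ by the sequence of vectors used. Within a class, $x-x'$ equals the difference of the two final vectors.
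\end{proof}

The third lemma shows that the lifted retrained models are close to a space of small dimension. Let $v_j=\E_z z_j^2$, so that $\sum_jv_j\le1$. For a constant $\zeta=\zeta(\lambda)\in(0,1)$ chosen in the proof, call feature $j$ \emph{heavy} if $v_j>\zeta/k$ and \emph{light} otherwise. There are at most $k/\zeta$ heavy features. Take $\phi$ with $R=1$ and $R_1=2$.

\begin{lemma}\label{lem:width}
Fix a set $A$ of heavy features. For sets $T$ of at most $k$ light features, define
\[
d_T=w_{A\cup T}-w_A,\qquad b_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\phi(d_U).
\]
Then $\|d_T\|\le1/2$ and $\sum_T\|b_T\|^2\le C^k$. Consequently, if $\mathcal U$ consists of the $n$ sets with the largest $\|b_U\|$ (or all sets, if there are fewer), then
\begin{equation}\label{eq:split}
\phi(d_T)=\sum_{U\subseteq T,\ U\in\mathcal U}b_U+q_T,\qquad\|q_T\|\le C^k/\sqrt n .
\end{equation}
\end{lemma}

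\begin{proof}
Write $g=g_{D_A}$ and $w^\circ=w_A$, so that $\lambda w^\circ=g(w^\circ)$. Let $H=-\nabla g(w^\circ)\succeq0$. Fix $T$ with $|T|=l\ge1$. For $t\in\mathbb C^T$, extended by zero outside $T$, put $|t|_v^2=\sum_jv_j|t_j|^2$. We solve the equation
\[
\lambda(w^\circ+d)=(I-\operatorname{diag}t)\,g(w^\circ+d)
\]
for complex $d$. It is equivalent to $d=\mathcal N_t(d)$, where
\[
\mathcal N_t(d)=(\lambda I+H)^{-1}\big[g(w^\circ+d)-g(w^\circ)+Hd-\operatorname{diag}(t)\,g(w^\circ+d)\big].
\]
Let $C_0$ bound $|f|,|f'|,|f''|$ on the strip of half-width $1/2$. Put $\varrho=\min\{1/2,\lambda/(4C_0)\}$ and $\beta=\varrho\min\{1,\lambda/(2C_0)\}$. Since $\E_z\|\operatorname{diag}(t)z\|\le|t|_v$, for $\|d\|\le\varrho$ and $|t|_v<\beta$ we have
\[
\|\nabla\mathcal N_t(d)\|_{\rm op}\le C_0(\varrho+|t|_v)/\lambda\le\tfrac12,\qquad
\|\mathcal N_t(0)\|\le C_0|t|_v/\lambda\le\varrho/2 .
\]
So $\mathcal N_t$ is a contraction of the complex ball of radius $\varrho$. Its fixed point $d(t)$ is the uniform limit of the iterates from $0$. It is therefore holomorphic on $|t|_v<\beta$, and real for real $t$.

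Choose $\zeta=\beta^2/9$. Every $t\in[0,1]^T$ then has $|t|_v\le\beta/3$. By uniqueness of the real solution, $d(\mathbf 1_U)=d_U$ for $U\subseteq T$. Hence $\|d_T\|\le1/2$ and
\[
b_T=\int_{[0,1]^T}\Big(\prod_{j\in T}\frac{\partial}{\partial t_j}\Big)\phi(d(t))\,dt .
\]
If $v_j=0$ for some $j\in T$, that column vanishes and $b_T=0$. Otherwise, the polydisc with radii $\sqrt{\zeta/(lv_j)}$ around any point of the cube lies in $|t|_v\le2\beta/3$. The map $\phi$ is holomorphic and bounded on the complex unit ball, so Cauchy's estimate gives $\|b_T\|^2\le C\prod_{j\in T}(lv_j/\zeta)$. Since $\sum_{|T|=l}\prod_{j\in T}v_j\le1/l!$ and $\|b_\emptyset\|=1$,
\[
\sum_T\|b_T\|^2\le C\sum_{l=0}^k(e/\zeta)^l\le C^k .
\]
Finally, $\phi(d_T)=\sum_{U\subseteq T}b_U$ has at most $2^k$ terms, and each term outside $\mathcal U$ has squared norm at most $C^k/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
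\emph{A coarse partition.} Put $\gamma_0=\min\{1,\lambda/2\}$. Approximate $f$ on $[-1/(2\lambda),1/(2\lambda)]$ by a polynomial, with error at most $\gamma_0/(4C_*)$. Apply the polynomial case of Lemma~\ref{lem:lift} with $w^\circ=0$, $R=1/(2\lambda)$ and a large constant $n$. Two datasets in the same ball satisfy $\|g_D(w)-g_{D'}(w)\|\le\gamma_0/C_*$ for all $\|w\|\le R$. By \eqref{eq:equiv}, this gives $e^{CF}$ classes of diameter at most $\gamma_0$.

\emph{Halving the diameter in (a).} Take a class of diameter at most $\gamma\le\gamma_0$. Fix a member $D_0$, with models $w_S^0$, and define heavy features and the objects of Lemma~\ref{lem:width} from $D_0$. Each request splits as $S=A\cup T$, with $A$ heavy and $T$ light. For $D$ in the class, $\|w_S(D)-w_S^0\|\le\gamma/\lambda\le1/2$, so $\|w_S(D)-w_A^0\|\le1$.

For each $A$ with $|A|\le k$, use Lemma~\ref{lem:lift} with $w^\circ=w_A^0$ and $R=1$, and record three items about $D$.
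\begin{enumerate}
\item A ball of radius $n^{-1/2}$ from the cover that contains $K_D$. Call its center $\hat K$. This takes $CFn$ bits.
\item The class of $K_D-\hat K$ from Lemma~\ref{lem:perc}, for $V=\{\pm u\otimes q_T\}$, where $u$ ranges over a $\frac12$-net of the unit sphere of size at most $5^F$. Since $|V|\le2\cdot10^F$, this takes $CFn$ bits.
\item For each $U\in\mathcal U$ with $|A\cup U|\le k$, the vector $(K_D-K_{D_0})b_U$ to precision $2^{-k}\gamma/(8C_*)$. By \eqref{eq:equiv} its norm is at most $2^kC_*\gamma$, so this takes $CkFn$ bits in all.
\end{enumerate}
Let $D,D'$ have the same records, and put $E=K_D-K_{D'}$. By \eqref{eq:split},
\begin{align*}
\|(g_D-g_{D'})(w_S(D))\|
&\le\sum_{U\subseteq T,\,U\in\mathcal U}\|Eb_U\|+\|Eq_T\|+\|E\|\,\big\|\phi(w_S(D)-w_A^0)-\phi(d_T)\big\|\\
&\le\gamma/(4C_*)+C^kn^{-3/2}+C\gamma n^{-1/2}.
\end{align*}
Take $n=\lceil C_1^k\gamma^{-2/3}\rceil$ with $C_1$ large. The right side is then at most $\gamma/(2C_*)$, so $\operatorname{dist}(D,D')\le\gamma/2$. There are at most $2^{k/\zeta}$ sets $A$. Halving the diameter therefore costs $C^kF\gamma^{-2/3}$ bits. Summing over the values $\gamma=2^{-j}\gamma_0>\lambda\alpha$ proves (a).

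\emph{Halving the diameter in (b).} Now $R=1/(2\lambda)<\pi$, so the single center $w^\circ=0$ serves all requests. Record items 1 and 2 only, with the vectors $\phi(w_S^0)$ in place of the $q_T$. The error above becomes $C/n+C\gamma n^{-1/2}$, and $n=\lceil C_1/\gamma\rceil$ suffices. Summing the costs $CF/\gamma$ proves (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
\emph{Encoding.} Let $n=\lceil C_1^k\alpha^{-2/3}\rceil$ with $C_1$ large. Store the list of heavy features and a sample $\hat D$ of $n$ independent uniform training rows. For each set $A$ of at most $k$ heavy features, do the following.

Use Lemma~\ref{lem:lift} with center $w_A$ and $R=1$, and put $E=K_D-K_{\hat D}$. Since $\Psi$ is bounded, $\|E\|^2$ has expectation at most $C/n$. So $\|E\|^2\le3C/n$ with probability at least $2/3$; call this event \emph{good}.

Keep a list of light sets $T$, and let $\Pi$ be the orthogonal projection onto the span of their vectors $\phi(d_T)$. Initially the list contains all subsets of members of $\mathcal U$. By \eqref{eq:split}, $\|(I-\Pi)\phi(d_T)\|\le C^k/\sqrt n$ for every $T$. While some $T$ has
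\[
\|E(I-\Pi)\phi(d_T)\|>\lambda\alpha/4,
\]
append it to the list, stopping after at most $n$ additions. Each addition lowers $\|E(I-\Pi)\|^2$ by at least $(\lambda\alpha/4)^2n/C^{2k}$. On the good event there are thus at most $C^k/(\alpha n)^2<n$ additions, and no violating $T$ remains. Define
\[
\hat g(w_A+d)=g_{\hat D}(w_A+d)+E\Pi\phi(d)=g_{\hat D}(w_A+d)+\sum_{T\text{ listed}}\frac{a_T}{1-d_T^\top d/4}.
\]
Here we used $\langle\phi(d),\phi(d')\rangle=(1-d^\top d'/4)^{-1}$. The coefficients $a_T\in\R^F$ solve a linear system in this kernel, with right-hand sides $E\phi(d_T)=(g_D-g_{\hat D})(w_{A\cup T})$. The norms $\|b_U\|$ and the test above are computed from the same quantities. Store $w_A$ and the at most $(2^k+1)n$ pairs $(d_T,a_T)$. Over all $A$, this is $C^kFn$ numbers.

\emph{Decoding.} Let $S=A\cup T$, and assume the good event for $A$. The convex set $\mathcal K=\{w:Q_Sw=w,\ \|w-w_A\|\le1\}$ contains $w_S$. On $\mathcal K$, the map $\hat g-g_D$ has Lipschitz constant $C/\sqrt n\le\lambda/2$, and its norm at $w_S$ is at most $\lambda\alpha/4$. With $h=1/(\lambda+1/4)$, start from $Q_Sw_A\in\mathcal K$ and iterate
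\[
w\leftarrow\operatorname{Proj}_{\mathcal K}\big[w-h(\lambda w-Q_S\hat g(w))\big].
\]
With $g_D$ in place of $\hat g$, the map in brackets fixes $w_S$ and is $(1-h\lambda)$-Lipschitz. So a step takes an error $\|w-w_S\|=\mu$ to at most $(1-h\lambda/2)\mu+h\lambda\alpha/4$. After $C\ell$ steps the error is at most $\alpha$. Each step takes $O(2^kFn)$ operations.\qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:weak}}\label{app:lower}
We first bound a top-degree Fourier coefficient of the sigmoid. For $B>0$, let
\[
\psi(B)=\int_0^1\log\Big(1+\frac4{Bx}\Big)dx .
\]
This function decreases to $0$ as $B\to\infty$, and $\psi(B)\le1+\log(1+4/B)$.

\begin{lemma}\label{lem:pole}
Let $r\ge1$, $0<t\le1/(r+1)$ and $\eta=B/r>0$. For independent uniform signs $\varepsilon_1,\dots,\varepsilon_r$, put $G(t,\eta)=\E[\varepsilon_1\cdots\varepsilon_r\,\sigma(t+\eta\sum_b\varepsilon_b)]$. The sign of $G(t,\eta)$ depends only on $r$, and
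\[
|G(t,\eta)|\ge(r+1)t\,(4+B)^{-5}e^{-r\psi(B)} .
\]
\end{lemma}

\begin{proof}
The number $G$ equals $r!\eta^r$ times the divided difference of $\sigma$ at the points $t_l=t+(2l-r)\eta$, $0\le l\le r$. With $\pi_j=(2j+1)\pi$, we have the classical expansion $\sigma(u)=\frac12+2\sum_{j\ge0}\operatorname{Re}(u+i\pi_j)^{-1}$. The divided difference of $(u+i\pi_j)^{-1}$ is $(-1)^r\prod_l(t_l+i\pi_j)^{-1}$. Therefore
\[
G=2(-1)^rr!\eta^r\sum_{j\ge0}\frac{\cos(\varphi_j-(r+1)\pi/2)}{\prod_l|t_l+i\pi_j|},
\qquad\varphi_j=\sum_l\arctan(t_l/\pi_j).
\]
As a function of $t$, the angle $\varphi_j$ vanishes at $0$ and has derivative $\sum_l\pi_j/(\pi_j^2+t_l^2)$. Hence $0<\varphi_j\le1/\pi$ and $\varphi_0\ge\pi(r+1)t/(4+B)^2$. So all terms of the series have the same sign, which depends only on $r$. The numerator for $j=0$ has modulus at least $\sin\varphi_0\ge2\varphi_0/\pi$.

The function $\log(4+B|2x-1|)$ has total variation at most $2\log(4+B)$ on $[0,1]$, and its integral is $\log B-1+\psi(B)$. Comparing a sum with this integral gives
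\[
\prod_l|t_l+i\pi|\le\prod_l\big(4+B|2l/r-1|\big)\le(4+B)^3(B/e)^re^{r\psi(B)} .
\]
Since $r!\eta^r\ge(B/e)^r$, the term $j=0$ gives the bound.
\end{proof}

All our lower bounds come from the following construction.

\begin{lemma}\label{lem:main}
Let $r\ge1$, let $p\ge2$ and $\kappa\ge1$ be powers of two, and put $q=(p-1)\kappa$. Suppose that $k\ge r\kappa$, $F\ge20rp\kappa$ and $m\ge C(p\kappa)^r$. There is $B\in[c/p,C]$ such that
\begin{equation}\label{eq:main}
\alpha\le c\Big(\frac{e^{-\psi(B)}}{\kappa\sqrt{p-1}}\Big)^r\quad\Longrightarrow\quad\Mem(k,\alpha)\ge Fq^r/10 .
\end{equation}
If $\lambda\le1$ and $r\ge\lambda^{-1/2}$, then $B\ge c'/(p\sqrt\lambda)$, where $c'>0$ depends only on $\Delta$ and $L$. The bound holds for requests produced by the correlation rule, with the attribute, the labels and the deleted columns supplied.
\end{lemma}

\begin{proof}
We hide $q^r$ sign vectors in the data so that each is revealed by one request.

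\emph{Step 1: placing rows on the graph.} Greedily choose at least $m/(\Delta+1)^{2L}$ training nodes at pairwise distance greater than $2L$. The \emph{profile} of such a node $v$ is the multiset of positive entries $(P^L)_{iv}$ with $i\in\mathcal V_{tr}$. It is nonempty because of the self-loops. Only finitely many profiles are possible for given $\Delta,L$. So we can keep $2m_1$ of these nodes, called \emph{centers}, with a common profile $\{\mu_1,\mu_2,\dots\}\subset(0,1]$ and with $m_1/m$ bounded below in terms of $\Delta,L$. Put
\[
\bar\mu=\sum_l\mu_l,\qquad\tilde\sigma(u)=\sum_l\frac{\mu_l}{\bar\mu}\,\sigma(\mu_lu),\qquad\rho'=\frac{\bar\mu m_1}m,\qquad\rho_0=\frac{\rho'\min\{1,\sqrt\lambda\}}{10}.
\]
Then $\rho'\le1$, and $\rho'$, $\mu_1$, $\mu_1/\bar\mu$ are bounded below in terms of $\Delta,L$. The function $\tilde\sigma$ is increasing, $\tilde\sigma(-u)=1-\tilde\sigma(u)$, and $\tilde\sigma(u)\ge\sigma(-|u|)$.

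Only centers will have nonzero features, and nodes within distance $L$ of a center take its label. All other nodes have $z_i=0$ and label $0$. A center with features $x$ and label $1$, together with its neighborhood, contributes $-\bar\mu\tilde\sigma(-x^\top w)x$ to the gradient of the logistic loss. With label $0$ it contributes $\bar\mu\tilde\sigma(x^\top w)x$.

Let $\Omega=\mathbb F_2^{\log_2p}\times\mathbb F_2^{\log_2\kappa}$. Give each type $\omega=(\omega_1,\dots,\omega_r)\in\Omega^r$ to $\lfloor\rho_0m/(\bar\mu|\Omega|^r)\rfloor$ centers. These \emph{main} centers have label $1$, and there are at most $m_1$ of them. Their number is $\rho m/\bar\mu$ for some $\rho\in[\rho_0/2,\rho_0]$. Another $m_1$ centers are \emph{anchors}, with label $0$. Unused centers have zero features and label $0$. Below, $\E$ averages over uniform $\omega$.

\emph{Step 2: the features.} Write $\omega_b=(\omega_b',\omega_b'')$. Let $J=\{(j',j'')\in\Omega:j'\ne0\}$, so that $|J|=q$. For $e=(e_1,\dots,e_r)\in J^r$ with $e_b=(j_b',o_b)$, define
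\[
h_b(\omega)=(-1)^{j_b'\cdot\omega_b'}\,\mathbf 1\{\omega_b''=o_b\},\qquad H_e=\prod_{b=1}^rh_b .
\]
The $h_b$ are independent and symmetric, and their joint law does not depend on $e$. The $H_e$ are orthogonal, with mean $0$ and $\E H_e^2=\kappa^{-r}$. Exactly $(p-1)^r$ of them are nonzero at each $\omega$.

Put $a=1/(2\sqrt{rq})$, $\tau=\min\{1,\lambda\}/6$ and $F'=F-2rq-1\ge0.9F$. A main center of type $\omega$ has three groups of features:
\begin{itemize}
\item \emph{address} columns $(b,j,\pm1)$, for $b\le r$ and $j\in J$, with values $a\mathbf 1\{(-1)^{j\cdot\omega_b}=\pm1\}$;
\item one \emph{offset} column, with value $1/2$;
\item $F'$ \emph{payload} columns, with values $u(\omega)=\sum_eH_e(\omega)u_e$, where $u_e=\tau((p-1)^rF')^{-1/2}\xi_e$ and the $\xi_e\in\{\pm1\}^{F'}$ are independent and uniform.
\end{itemize}
An anchor has offset $\nu\in(-1/2,1/2)$, chosen in Step 3, and zeros elsewhere.

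For fixed $\omega$, the coordinates of $\sqrt{F'}u(\omega)/\tau$ are independent normalized sums of signs. Each such sum $Y$ has $\E_\xi e^{Y^2/4}\le\sqrt2$. So $\|u(\omega)\|>3\tau$ has probability at most $2^{F'/2}e^{-9F'/4}\le e^{-1.7F}$. There are at most $e^{rp\kappa}\le e^{F/20}$ types. Hence, with probability at least $1-e^{-F}$, all payloads have norm at most $3\tau$. Call such $\xi$ \emph{valid}. For valid $\xi$, every feature vector has squared norm at most $3/4$.

\emph{Step 3: an almost stationary point.} The request $S_e$ deletes the $r\kappa$ address columns
\[
\big(b,\,(j_b',j''),\,-(-1)^{j''\cdot o_b}\big),\qquad b\le r,\quad j''\in\mathbb F_2^{\log_2\kappa}.
\]
The \emph{partner} of a deleted column is the column with the opposite sign. Its value is
\begin{equation}\label{eq:partner}
\tfrac a2\big(1+(-1)^{j_b'\cdot\omega_b'}(-1)^{j''\cdot(\omega_b''+o_b)}\big),
\end{equation}
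so the $\kappa$ partners in block $b$ sum to $a\kappa(1+h_b)/2$. The remaining address columns are \emph{untouched}.

Let $w^e$ have weight $\theta_0$ on the offset, $\theta_1$ on untouched columns, $2\eta/(a\kappa)$ on partners, and $0$ elsewhere. At a main center,
\[
x^\top w^e=t+\eta\sum_bh_b,\qquad\text{where}\quad t=\theta_0/2+r(q-\kappa)a\theta_1+r\eta .
\]
Put $\mathcal R=\tilde\sigma(-t-\eta\sum_bh_b)$. It depends on $\omega_b'$ only through $j_b'\cdot\omega_b'$, and not at all when $\omega_b''\ne o_b$. Averaging over $\omega_b'$ therefore shows three things. First, $\mathcal R$ is orthogonal to the character of each untouched column. Second, its inner product with \eqref{eq:partner} is $\frac a2\E[\mathcal R(1+h_1)]$. Third, $\E[\mathcal RH_{e'}]=0$ for $e'\ne e$.

By the first two facts, $\nabla\mathcal L(w^e;D_{S_e})$ vanishes outside the payload coordinates if
\begin{equation}\label{eq:stat}
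r\eta=\Lambda\,\E[\mathcal R(1+h_1)],\qquad
\lambda\theta_1=\tfrac12\rho a\,\E\mathcal R,\qquad
\rho'\nu\,\tilde\sigma(\nu\theta_0)=\tfrac12\rho\,\E\mathcal R-\lambda\theta_0,
\end{equation}
where $\Lambda=\rho/(16\lambda(p-1))$.

We solve \eqref{eq:stat} with the prescribed value $t=\min\{1,\rho/(2\lambda)\}/(r+1)$. Since $0<\E[\mathcal R(1+h_1)]<1$, the first equation has a solution $\eta\in(0,\Lambda/r)$ by continuity. The event $\sum_{b\ge2}h_b\le0$ has probability at least $1/2$ and is independent of $h_1$. Thus
\begin{equation}\label{eq:eta}
\tfrac12\Lambda\,\sigma(-1-\Lambda/r)\le r\eta\le\Lambda .
\end{equation}
The second equation defines $\theta_1$, and the formula for $t$ defines $\theta_0$. We have $t\le\rho/(4\lambda)$, $r\eta\le\rho/(16\lambda)$ and $0\le rqa\theta_1\le\rho/(8\lambda)$, so $|\theta_0|\le\rho/(2\lambda)$. The right side of the third equation therefore lies in $[-\rho,\rho]$. At $\nu=\pm4\rho/\rho'$ we have $|\nu|\le0.4$ and $|\nu\theta_0|\le1$. There the left side has the sign of $\nu$ and modulus at least $4\rho\sigma(-1)>\rho$. So a solution $\nu$ exists. None of these parameters depends on $e$ or $\xi$.

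\emph{Step 4: the refit reveals $\xi_e$.} By the third fact, $-\nabla\mathcal L(w^e;D_{S_e})/m$ is the payload vector
\[
v_e=\rho\,\E[\mathcal RH_e]\,u_e=-\rho\kappa^{-r}\sum_l\frac{\mu_l}{\bar\mu}\,G(\mu_lt,\mu_l\eta)\,u_e .
\]
Set $B=\mu_1r\eta$. The stated bounds on $B$ follow from \eqref{eq:eta}; for the last one, note that $\Lambda\le\lambda^{-1/2}\le r$. By Lemma~\ref{lem:pole}, all terms of the sum have the same sign. Keeping the first gives
\[
\|v_e\|\ge c\,\big(e^{-\psi(B)}\kappa^{-1}(p-1)^{-1/2}\big)^r .
\]
Choose the constant in \eqref{eq:main} so that $\alpha\le\|v_e\|/(8\lambda)$.

Let $\xi$ be valid and put $d=w_{S_e}-w^e$. Integrating the Hessian along the segment gives
\[
\lambda d+\frac1m\sum_{i\in\mathcal V_{tr}}\beta_i\,z_iz_i^\top d=v_e,\qquad 0\le\beta_i\le\tfrac14,
\]
where the $z_i$ are the rows after deletion. Hence $\|d\|\le\|v_e\|/\lambda$. The payload part of each $z_i$ has norm at most $3\tau\le\lambda/2$. So the payload part of $\lambda w_{S_e}$, which equals that of $\lambda d$, is within $\|v_e\|/8$ of $v_e$. For an $\alpha$-accurate $\hat w$, the payload part of $\lambda\hat w$ is then within $\|v_e\|/4$ of $v_e$. Since $v_e$ is a known nonzero multiple of $\xi_e$, taking signs recovers $\xi_e$ with at most $F'/16$ errors.

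\emph{Step 5: counting information.} Let $M$ be the stored string, set to zero for invalid $\xi$. Since $F\ge40$, each recovery succeeds with probability at least $0.6$. By Hoeffding's inequality, a Hamming ball of radius $F'/16$ has measure at most $e^{-0.38F'}$. Fano's inequality, in nats and conditional on the public randomness, gives
\[
I(\xi_e;M)\ge0.6\cdot0.38F'-\log2\ge F/10 .
\]
The $\xi_e$ are independent, so the length of $M$ is at least $I(\xi;M)\ge\sum_eI(\xi_e;M)\ge Fq^r/10$.

\emph{Step 6: the correlation rule selects $S_e$.} Let $s$ indicate the main centers with $h_1=\dots=h_r=-1$. Let $\varrho<1$ be the fraction of all $N$ nodes that are main centers. The correlation of a column with $s$ is a common positive multiple of its \emph{score}: its mean on $\{s=1\}$ minus its overall mean, divided by its standard deviation.

Each address column has mean $a\varrho/2$ and variance $a^2(\varrho/2)(1-\varrho/2)$. Its mean on $\{s=1\}$ is $a$ if it is deleted, $0$ if it is a partner, and $a/2$ if it is untouched. So the deleted columns have score $\sqrt{(2-\varrho)/\varrho}>\varrho^{-1/2}$, and the other address columns have smaller absolute scores. The offset is constant on the main centers, so its absolute score is at most $\varrho^{-1/2}$. Finally, $\E[H_{e'}\mid s=1]=(-1)^r\mathbf 1\{e'=e\}$, so each payload column has absolute score $(\varrho(p-1)^r)^{-1/2}$.

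Thus the rule with budget $r\kappa$ selects exactly $S_e$. The attribute, the labels and the deleted columns do not depend on $\xi$, so supplying them leaves Step 5 unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $B\ge c/p$, we have $e^{-\psi(B)}\ge c/p$. So there is a constant $c_0\le1/20$ such that $\Mem(k,\alpha)\ge Fq^r/10$ whenever
\begin{equation}\label{eq:simple}
k\ge r\kappa,\qquad F\ge20rp\kappa,\qquad\kappa p^{3/2}\le c_0\alpha^{-1/r}.
\end{equation}
The condition on $m$ in Lemma~\ref{lem:main} follows from $m\ge1/\alpha\ge(p\kappa/c_0)^r$.

(a) Take $r=k$ and $\kappa=1$. The number $p_*=\min\{F/(20k),(c_0\alpha^{-1/k})^{2/3}\}$ is at least $2$. Let $p$ be the largest power of two not exceeding it. Then \eqref{eq:simple} holds and $q\ge p_*/4$, which gives the claim.

(b) Fix a power of two $\kappa$ with $\kappa^{1/3}c_0^{2/3}\ge8$. For $k<\kappa$, use (a) with budget $1$. Otherwise take $r=\lfloor k/\kappa\rfloor$, and let $p$ be the largest power of two not exceeding $(c_0\alpha^{-1/r}/\kappa)^{2/3}$. We have $p\ge2$ because $k\le c\ell$. Also $rp\le p^r\le\alpha^{-2/3}$, so \eqref{eq:simple} holds when $F\ge20\kappa\alpha^{-2/3}$. Finally $q\ge\kappa p/2\ge2\alpha^{-2/(3r)}$, so $q^r\ge2^{k/(2\kappa)}\alpha^{-2/3}$.

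(c) Put $A=k/\ell$, $p=2$ and $r=\lceil\ell/\log A\rceil\le\ell$. Then $\min\{\sqrt A,1/\alpha\}\le\alpha^{-1/r}\le A$, so $c_0\alpha^{-1/r}/3\ge1$. Let $\kappa$ be the largest power of two not exceeding $c_0\alpha^{-1/r}/3$. Then $r\kappa\le c_0k/3\le k/40$, and \eqref{eq:simple} holds. We obtain
\[
q^r=\kappa^r\ge(c_0/6)^r/\alpha\ge c\,\alpha^{-1+C/\log A}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Take $p=4$, $\kappa=1$ and $r=\lfloor(2-\vartheta)\ell/\log3\rfloor\le2\ell$. For small $\alpha$ we have $C4^r\le\alpha^{-3}\le m$ and $r\ge\lambda^{-1/2}$, so Lemma~\ref{lem:main} applies with $B\ge c'/(4\sqrt\lambda)$. Choose $\lambda_0\le1$ so that this forces $\psi(B)\le\vartheta/8$. Then
\[
\big(e^{-\psi(B)}/\sqrt3\big)^r\ge\alpha^{\vartheta/4}\,\alpha^{1-\vartheta/2}=\alpha^{1-\vartheta/4},
\]
and the hypothesis of \eqref{eq:main} holds for small $\alpha$. Since $q^r=3^r\ge\alpha^{-2+\vartheta}/3$, the theorem follows.
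\end{proof}

\end{document}
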